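\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\baselineskip=15pt

\title[Risk-neutral equivalents of Markov games]{Risk-Neutral Equivalents of Partially Observable Discounted Markov Games with General Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study finite partially observable zero-sum games with a continuous, strictly increasing utility of the infinite horizon discounted reward. We ask when such a game has the same observations and the same optimal policies as some risk-neutral game with finitely many hidden states. Fix a finite set of at least two nonnegative rewards and a discount factor $\beta\ge 1/\sqrt2$ other than the two numbers $0.7244\ldots$ and $0.7548\ldots$. We show that all games with these rewards have a risk-neutral equivalent if and only if the utility is a polynomial on the range of the total reward. Neither exception can be dropped. For the class of all games with nonnegative integer rewards we determine the corresponding utilities for every $\beta$. Non-polynomial ones occur exactly when $1/\beta$ is a Pisot number.
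\end{abstract}

\maketitle

\section{Introduction}
\noindent This paper is about discrete time zero-sum games in which the players see only one component of the state. Player 1 maximizes, and player 2 minimizes, the expected utility $\mathbb E[U(\sum_k\beta^kC_k)]$ of the total discounted reward. The model is due to Bhabak and Saha \cite{BS}. They solve it by counting the accumulated reward as a part of the hidden state, as B\"auerle and Rieder \cite{BR17} did for a single controller. The enlarged hidden state typically takes infinitely many values even when the game is finite. We ask whether finitely many can suffice. That is, is there a finite \emph{risk-neutral} game, with a different hidden component, which has the same observations and the same optimal policies? If there is, the attitude of the players to risk cannot be distinguished from uncertainty about a finite hidden variable, and the risk-neutral theory \cite{GMS} applies directly.

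Finite reductions have been studied for several related criteria. For exponential utility the information state can be reduced to a distribution of the hidden component and a clock \cite{BR17,BS}, and sums of exponentials are treated in \cite{AKLO}. Moments of the discounted reward satisfy closed recursions \cite{Sobel}. For integer rewards and integer $1/\beta$, finite automata that read the rewards are used in \cite{BGRRV} to optimize expected utility. The closest converse result is that of Rowland et al.\ \cite{Rowland}: a finite family of expected utilities which satisfies a closed Bellman equation in all Markov decision processes is equivalent to a family of moments. There one family has to serve all real rewards. This makes it translation invariant, and the proof rests on that invariance. In our problem the equivalent game may depend on the given game, only optimal policies have to agree, and there may be just two rewards. So no translation invariance is available.

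We first reduce the question to the finite dimensionality of a space of rescalings of $U$. For necessity we use a three-state game in which the optimal policies of player 2 form a half-space that determines $U$ up to an affine transformation. We then obtain the following answers, for continuous and strictly increasing $U$ and nonnegative rewards. If $\beta\geq1/\sqrt2$, with two exceptional values, then all games with a given finite set of at least two rewards have risk-neutral equivalents exactly when $U$ is a polynomial on the range of the total reward. For the class of all games with real rewards, exactly the polynomials work, whatever $\beta$ is. For the class of all games with integer rewards the same is true unless $1/\beta$ is a Pisot number. In the Pisot case the utilities that work are those which, on each bounded interval and up to a positive affine transformation, are densities of discounted rewards of finite Markov chains with integer rewards. The piecewise smooth ones among them are the splines with knots in $\mathbb Q(\beta)$. Finally, a utility that works for all integer rewards at two multiplicatively independent discount factors must be a spline.

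For the usual digits in an integer base, functions whose rescalings span a finite dimensional space are those computed by weighted automata \cite{CK}, and the smooth ones are known to be polynomials \cite{DKLT}. We assume no smoothness, and derive it from near coincidences between discounted sums. The nearest result of this kind that we know is that of Tetenov and Chand \cite{TC}, who show that an affine fractal function without the weak separation property is quadratic. In their setting the span of $1$, $t$ and the function is invariant, whereas we need invariant spaces of any finite dimension. Our result for two discount factors is an analogue of Cobham's theorem \cite{Cobham}. See \cite{AB,CLR,HMS} for analogues concerning sets of real numbers and \cite{SZ} for scalar refinable distributions with integer dilations.

Section 2 sets up the games and defines equivalence. Section 3 proves the finite dimensionality criterion, and Section 4 determines the utilities that satisfy it.

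\section{Zero-Sum Game Model}

We use the model of \cite{BS} with finite spaces. A \emph{game} is a tuple
\begin{align*}
G=(X,Y,A,B,\{A(x),B(x),x\in X\},C,Q,x_0,Q_0)
\end{align*}
made up of the following objects.
\begin{itemize}
\item $X$ and $Y$ are finite sets of observable and hidden states.
\item $A$ and $B$ are finite action sets. The nonempty subsets $A(x)$ and $B(x)$ consist of the actions available to players 1 and 2 at $x$.
\item $C(x,y,a,b)$ is the amount that player 2 pays to player 1.
\item $Q(x',y'|x,y,a,b)$ is the probability of moving to $(x',y')$.
\item $x_0$ is the initial observable state and $Q_0$ is the law of the initial hidden state.
\end{itemize}
At stage $n$ both players know the observable history
\[h_n=(x_0,a_0,b_0,\ldots,a_{n-1},b_{n-1},x_n)\]
and choose their actions independently. Hidden states and rewards are not announced. A \emph{policy} $\pi$ of player 1 assigns a probability on $A(x_n)$ to each $h_n$, and a policy $\sigma$ of player 2 is defined in the same way. We write $C_k=C(X_k,Y_k,A_k,B_k)$ for the reward at stage $k$. The criterion is
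\begin{align}\label{criterion}
J_{\pi\sigma}=\mathbb E^{\pi\sigma}\Big[U\Big(\sum_{k=0}^\infty\beta^kC_k\Big)\Big].
\end{align}

\begin{assumption}
The discount factor $\beta$ lies in $(0,1)$, the utility $U:\mathbb R_+\to\mathbb R$ is continuous and strictly increasing, and the rewards in \eqref{criterion} are nonnegative.
\end{assumption}

This is a standing assumption. Unlike \cite{BS} we allow the reward $0$, which simplifies the notation.

\begin{definition}
A policy $\pi^*$ is optimal if $\inf_\sigma J_{\pi^*\sigma}=\sup_\pi\inf_\sigma J_{\pi\sigma}$. A policy $\sigma^*$ is optimal if $\sup_\pi J_{\pi\sigma^*}$ equals the upper value $\inf_\sigma\sup_\pi J_{\pi\sigma}$.
\end{definition}

Two games with the same observable states and available actions have the same policies, so they can be compared.

\begin{definition}\label{equivalent}
Let $G'$ be a game with the same observable states, available actions and $x_0$ as $G$, but with its own finite hidden space $Y'$, laws $Q',Q_0'$ and real rewards $C'$. Give it the criterion
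\[J'_{\pi\sigma}=\mathbb E^{\pi\sigma}\Big[\sum_{k=0}^\infty\gamma^kC'_k\Big]\]
for some $\gamma\in(0,1)$. We call $G'$ a risk-neutral equivalent of $G$ if
\begin{itemize}
\item[(i)] under every pair of policies, the observable histories have the same law in the two games;
\item[(ii)] each player has the same set of optimal policies in the two games.
\end{itemize}
The equivalent is exact if, in addition, $J'_{\pi\sigma}=J_{\pi\sigma}$ for all $\pi$ and $\sigma$.
\end{definition}

\section{Reduction Problem}

Let $D\subset\mathbb R_+$ be a finite set with at least two elements. For $d\in D$ put $\phi_d(t)=d+\beta t$. For a word $w=d_0\ldots d_{n-1}$ over $D$, of length $|w|=n\geq0$, put
\[\phi_w(t)=\phi_{d_0}\circ\cdots\circ\phi_{d_{n-1}}(t)=\sum_{k<n}\beta^kd_k+\beta^nt.\]
For $\omega\in\Omega=D^{\mathbb N_0}$ let $S(\omega)=\sum_k\beta^k\omega_k$. The possible $n$-stage rewards and total rewards form the sets
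\[\Lambda_n(D)=\{\phi_w(0):|w|=n\},\qquad K(D)=S(\Omega).\]
The set $K(D)$ is compact, and each $\phi_d$ maps it into itself.

\begin{definition}
For a function $f$ defined on $K(D)$, let $V(f,D)$ be the linear span of all the functions $f\circ\phi_w$ on $K(D)$. Its dimension is called the rank of $f$ for $(\beta,D)$.
\end{definition}

The space $V(f,D)$ is invariant under the maps $g\mapsto g\circ\phi_d$. The functions of finite rank form a vector space which contains the polynomials.

We shall see that a single game $G_D$ decides the question for all games with rewards in $D$. It has one hidden state and the three observable states $x_0$, \emph{in} and \emph{out}.
\begin{itemize}
\item At $x_0$, player 1 chooses the next state, \emph{in} or \emph{out}, and player 2 chooses $d\in D$. The reward is $d$ if player 1 chooses \emph{in}, and $\max D$ otherwise.
\item The state \emph{in} is absorbing. Player 1 has one action there, player 2 chooses $d\in D$, and the reward is $d$.
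\item The state \emph{out} is absorbing. Each player has one action there, and the reward is $\min D$.
\end{itemize}
In the converse direction, our construction combines the norm of Rota and Strang \cite{RS} with a passage from linear to stochastic automata, in the spirit of \cite{Tur}.

\begin{theorem}\label{reduction}
\begin{itemize}
\item[(a)] The following statements are equivalent.
\begin{itemize}
\item[(1)] Every game with rewards in $D$ has an exact risk-neutral equivalent.
\item[(2)] The game $G_D$ has a risk-neutral equivalent.
\item[(3)] $U$ has finite rank for $(\beta,D)$.
\end{itemize}
\item[(b)] If $U$ agrees on $K(D)$ with a polynomial of degree $k$, then in (1) we can take $\gamma=\beta$ and $|Y'|\leq2k|Y|$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) It is clear that (1) implies (2).

\emph{(2) implies (3).} Put
\[v=U\Big(\max D+\frac{\beta\min D}{1-\beta}\Big),\qquad F(\omega)=U(S(\omega))-v.\]
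Since $U$ is strictly increasing, $F$ takes both signs. A policy $\sigma$ in $G_D$ determines the law $\lambda$ of the action sequence of player 2 when player 1 chooses \emph{in}, and every probability on $\Omega$ arises in this way. We have $\sup_\pi J_{\pi\sigma}=v+\max\{0,\int F\,d\lambda\}$. Hence $\sigma$ is optimal if and only if $\int F\,d\lambda\leq0$.

Let $G'$ be a risk-neutral equivalent, with upper value $v'$. By Definition \ref{equivalent}(i), its observable state moves as in $G_D$. Let $v'+F_1(\omega)$ be its payoff when player 1 chooses \emph{in} and player 2 plays $\omega$. Let $v'+F_2(\omega)$ be its payoff when player 1 chooses \emph{out} and the first action of player 2 is $\omega_0$. The observations reveal nothing except the actions, so player 2 may draw $\omega$ from $\lambda$ in advance. Thus $\sup_\pi J'_{\pi\sigma}=v'+\max_i\int F_i\,d\lambda$. By Definition \ref{equivalent}(ii), for every probability $\lambda$ on $\Omega$,
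\begin{align}\label{halfspace}
\int F\,d\lambda\leq0\quad\Longleftrightarrow\quad\int F_i\,d\lambda\leq0\ \text{ for }i=1,2.
\end{align}

We claim that one of the $F_i$ is a nonzero multiple of $F$. Choose $\omega^+$ with $F(\omega^+)>0$. By \eqref{halfspace} for $\delta_{\omega^+}$, the set $\mathcal I=\{i:F_i\not\equiv0\}$ is nonempty. Let $\mathcal L$ be the convex set of probabilities with $\int F\,d\lambda=0$. For $\lambda\in\mathcal L$, apply \eqref{halfspace} to $\lambda$ and to $(1-\epsilon)\lambda+\epsilon\delta_{\omega^+}$, and let $\epsilon\downarrow0$. This gives
\[\max_{i\in\mathcal I}\int F_i\,d\lambda=0,\qquad\lambda\in\mathcal L.\]
If for each $i\in\mathcal I$ some $\lambda_i\in\mathcal L$ satisfied $\int F_i\,d\lambda_i<0$, the average of the $\lambda_i$ would violate this equality. So there is $i\in\mathcal I$ with $\int F_i\,d\lambda=0$ for all $\lambda\in\mathcal L$. Point masses show that $F_i$ vanishes wherever $F$ does. Two-point laws show that $F_i(\omega)/F(\omega)=F_i(\omega')/F(\omega')$ whenever $F(\omega)>0>F(\omega')$. The claim follows.

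In $G'$, let $M_d$ be the matrix of probabilities of moving from $(\mathit{in},y)$ to $(\mathit{in},y')$ under the action $d$, and let $c_d$ be the column vector of the corresponding rewards. For a nonempty word $w$, the function $\omega\mapsto F_1(w\omega)$ is a linear combination of $1$ and the $|Y'|$ coordinates of
\[\omega\mapsto\sum_{k=0}^\infty\gamma^kM_{\omega_0}\cdots M_{\omega_{k-1}}c_{\omega_k},\]
while $\omega\mapsto F_2(w\omega)$ is constant. By the claim, the functions $F(w\omega)=U(\phi_w(S(\omega)))-v$ lie in one finite dimensional space. Since $S$ maps $\Omega$ onto $K(D)$, (3) holds.

\emph{(3) implies (1).} Let $\bar V$ be the quotient of $V(U,D)+\mathbb R$ by the constants, with the norm $\|[f]\|=\max f-\min f$. Put $\Gamma_w[f]=[f\circ\phi_w]$. The elements of a basis are uniformly continuous, so $\max_{|w|=n}\|\Gamma_w\|\to0$. By submultiplicativity there is $\gamma_0\in(0,1)$ with $\sup_w\gamma_0^{-|w|}\|\Gamma_w\|<\infty$. Any closed ball $\mathcal B$ about $0$ for the norm $g\mapsto\sup_w\gamma_0^{-|w|}\|\Gamma_wg\|$ satisfies $\Gamma_d\mathcal B\subset\gamma_0\mathcal B$.

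Fix $\gamma\in(\gamma_0,1)$ and take $\mathcal B$ so large that $[U]\in(\gamma_0/\gamma)\mathcal B$. As $\bar V$ is finite dimensional, there is a convex polytope $\Pi$ with $(\gamma_0/\gamma)\mathcal B\subset\Pi\subset\mathcal B$. Then
\begin{align}\label{polytope}
[U]\in\Pi,\qquad\Gamma_d\Pi\subset\gamma\Pi\quad(d\in D).
\end{align}
Let $[f_1],\ldots,[f_r]$ be its vertices. After adding a common constant to the $f_i$, we get a probability vector $(\alpha_i)$, stochastic matrices $p_d$ and numbers $c(i,d)$ such that, on $K(D)$,
\begin{align}\label{realization}
U=\sum_i\alpha_if_i,\qquad f_i\circ\phi_d=c(i,d)+\gamma\sum_jp_d(i,j)f_j.
\end{align}
For $\omega\in\Omega$, let $(T_k)$ be the Markov chain with initial law $(\alpha_i)$ and transition matrix $p_{\omega_k}$ at stage $k$. The $f_i$ are bounded, so iteration of \eqref{realization} yields
\begin{align}\label{pathwise}
U(S(\omega))=\mathbb E\Big[\sum_{k=0}^\infty\gamma^kc(T_k,\omega_k)\Big].
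\end{align}
Given a game $G$ with rewards in $D$, set $Y'=Y\times\{1,\ldots,r\}$ and $Q_0'(y,i)=Q_0(y)\alpha_i$. Writing $d=C(x,y,a,b)$, define
\begin{align*}
C'(x,(y,i),a,b)&=c(i,d),\\
Q'(x',(y',j)|x,(y,i),a,b)&=Q(x',y'|x,y,a,b)\,p_d(i,j).
\end{align*}
Under any policies, the process $(X_k,Y_k,A_k,B_k)$ has the same law as in $G$. Given this whole process, the added coordinate is the chain $(T_k)$ for $\omega_k=C_k$. Hence \eqref{pathwise} gives $J'_{\pi\sigma}=J_{\pi\sigma}$.

(b) Put $L=\max D/(1-\beta)$ and $g_j(t)=t^j/(jL^{j-1})$ for $1\leq j\leq k$. Then
\[(g_j\circ\phi_d)'(t)=\beta\,(d/L+\beta t/L)^{j-1}.\]
This is $\beta$ times a combination of $g_1',\ldots,g_j'$ with nonnegative coefficients whose sum is $(d/L+\beta)^{j-1}\leq1$. So for large $c$ the convex hull of the points $\pm c[g_j]$ satisfies \eqref{polytope} with $\gamma=\beta$, in the space of polynomials of degree at most $k$ modulo constants. The construction above then applies with $r\leq2k$.
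\end{proof}

\section{Classification Problem}

We now have to find the continuous functions of finite rank. We begin with two lemmas. The first says that within a finite dimensional space a single sufficiently small translation forces smoothness.

\begin{lemma}\label{translation}
Let $W$ be a finite dimensional space of continuous functions on an open interval $I$. There is $\epsilon>0$ with the following property. If $f,h\in W$, $0<|u|<\epsilon$, and $f(t+u)=h(t)$ whenever $t,t+u\in I$, then $f$ and $h$ are $C^\infty$ on $I$.
\end{lemma}

\begin{proof}
Let $\partial$ denote differentiation of distributions on $I$. The $\mathbb R[\partial]$-module generated by $W$ is finitely generated over a principal ideal domain. It is therefore the direct sum of its torsion submodule $\mathcal T$ and a free module with a basis $e_1,\ldots,e_r$. One nonzero operator $p_0(\partial)$ annihilates $\mathcal T$, so the elements of $\mathcal T$ are smooth. Choose $k\geq1$ such that each element of $W$ is congruent modulo $\mathcal T$ to $\sum_ip_i(\partial)e_i$ with all $\deg p_i<k$. The distributions $g_i=p_0(\partial)e_i$ are linearly independent over $\mathbb R[\partial]$.

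If the lemma fails, there are nonzero $u_n\to0$ and pairs $f_n,h_n\in W$, not both in $\mathcal T$, with $f_n(\cdot+u_n)=h_n$ on $I\cap(I-u_n)$. Applying $p_0(\partial)$, we obtain on this interval a relation
\begin{align}\label{relation}
\sum_i\sum_{j<k}\big(a_{ij}^n\,g_i^{(j)}(\cdot+u_n)+b_{ij}^n\,g_i^{(j)}\big)=0
\end{align}
whose coefficients are not all zero.

For $0\leq l<2k$, let $\Delta_l^u\psi$ be the divided difference of a smooth function $\psi$ at the first $l+1$ of the nodes $0,\ldots,0,u,\ldots,u$, where $0$ and $u\neq0$ are each repeated $k$ times. By the Newton form of Hermite interpolation, the functionals $\Delta_l^u$ and the functionals $\psi^{(j)}(0),\psi^{(j)}(u)$, $j<k$, are two bases of the same space. Also $\Delta_l^u\psi\to\psi^{(l)}(0)/l!$ as $u\to0$.

For $\chi\in C_c^\infty(I)$ put $\psi_i(z)=\langle g_i,\chi(\cdot-z)\rangle$. This function is smooth near $0$, and $\psi_i^{(j)}(z)=\langle g_i^{(j)}(\cdot+z),\chi\rangle$. Testing \eqref{relation} against $\chi$ and changing basis, we get for all large $n$
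\[\sum_i\sum_{l<2k}c_{il}^n\,\Delta_l^{u_n}\psi_i=0,\]
where the vector $c^n$ is nonzero and does not depend on $\chi$. Normalize it and pass to a subsequence with $c^n\to c\neq0$. In the limit $\sum_{i,l}c_{il}\langle g_i^{(l)},\chi\rangle/l!=0$ for every $\chi$. This contradicts the independence of the $g_i$.
\end{proof}

The second lemma is a local form of the known fact that smooth functions of finite rank are polynomials \cite{DKLT}.

\begin{lemma}\label{smooth}
Let $f$ have finite rank $R$ for $(\beta,D)$. If $g\in V(f,D)$ is $C^\infty$ on an open interval $I\subset K(D)$, then $g$ is a polynomial of degree less than $R$ on $I$.
\end{lemma}

\begin{proof}
Otherwise $g^{(R)}$ has no zero on some subinterval. By Rolle's theorem, $g,g',\ldots,g^{(R)}$ have finitely many zeros there. The fixed points of the maps $\phi_w$ with $|w|\geq1$ are dense in $K(D)$. So there is $x=\phi_w(x)$ in $I$ at which none of these derivatives vanishes. Let $\phi_w^i$ be the $i$-th iterate of $\phi_w$. The matrix
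\[(g\circ\phi_w^i)^{(j)}(x)=\beta^{|w|ij}g^{(j)}(x),\qquad0\leq i,j\leq R,\]
is invertible by Vandermonde's formula. Thus $V(f,D)$ contains $R+1$ independent functions, a contradiction.
\end{proof}

From now on let $q=1/\beta$. For a positive integer $m$, put $D_m=\{0,1,\ldots,m\}$ and
\[\mathcal S_m(q)=\Big\{\sum_{i=0}^n\epsilon_iq^i:n\geq0,\ \epsilon_i\in\mathbb Z,\ |\epsilon_i|\leq m\Big\}.\]
Directly from the definitions,
\begin{align}\label{differences}
\bigcup_{n\geq1}q^n\big(\Lambda_n(D_m)-\Lambda_n(D_m)\big)=q\,\mathcal S_m(q)\subset\mathcal S_m(q).
\end{align}
If $m\geq q-1$ and $L=m/(1-\beta)$, the intervals $\phi_d([0,L])$, $d\in D_m$, cover $[0,L]$. Therefore
\begin{align}\label{cover}
K(D_m)=[0,L]=\Lambda_n(D_m)+\beta^n[0,L],\qquad|\Lambda_n(D_m)|\geq q^n.
\end{align}
If $m\geq q$, iteration of the map $x\mapsto q(x-\lfloor x\rfloor)$ shows that for every $x\in[0,m]$ and $n\geq1$,
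\begin{align}\label{greedy}
0\leq q^n(x-s)<q\quad\text{for some }s\in\Lambda_n(D_m).
\end{align}

A \emph{Pisot number} is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$. The integers $2,3,\ldots$ are included. We use three known results.
\begin{itemize}
\item[(N1)] If $q<m+1$ and $q$ is not a Pisot number, then $\mathcal S_m(q)$ is dense in $\mathbb R$ (Feng \cite[Theorem 1.2]{Feng}).
\item[(N2)] If $q$ is a Pisot number, then $\mathcal S_m(q)$ has finitely many points in each bounded interval (Garsia \cite{Garsia}; see also \cite[Section 1]{Feng}).
\item[(N3)] The only Pisot numbers in $(1,\sqrt2]$ are the root $1.3247\ldots$ of $x^3-x-1$ and the root $1.3802\ldots$ of $x^4-x^3-1$ \cite{Siegel,DP}.
\end{itemize}
We call the reciprocals $0.7548\ldots$ and $0.7244\ldots$ of these two numbers the \emph{exceptional} discount factors.

\medskip
\noindent\textbf{Polynomial utility function:} In the next theorem each reward is split into two parts. One part steers the accumulated reward to a prescribed point, while the other produces a small translation. A similar splitting into even and odd stages is used in \cite{EJK} to study gaps between sums of powers of $q$.

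\begin{theorem}\label{rigidity}
Let $m\geq q-1$ be an integer, let $\theta>0$, and put $D=D_m+\theta D_m$. Suppose that $q$ is not a Pisot number or that $\theta\notin\mathbb Q(q)$. Then every continuous function $f$ of finite rank for $(\beta,D)$ is a polynomial on $K(D)=[0,(1+\theta)m/(1-\beta)]$.
\end{theorem}

\begin{proof}
Write $L=m/(1-\beta)$ and $\Lambda_n=\Lambda_n(D_m)$. Then $\Lambda_n(D)=\Lambda_n+\theta\Lambda_n$, and $K(D)=[0,(1+\theta)L]$ by \eqref{cover}. Let $I$ be the interior of $K(D)$, and take $\epsilon$ from Lemma \ref{translation} for the restriction of $V(f,D)$ to $I$. By Lemma \ref{smooth} it suffices to show that $f$ is smooth near each $\xi\in I$.

Write $\xi=(1+\theta)\eta$ with $0<\eta<L$. By \eqref{cover}, $\eta$ lies in intervals $\phi_w([0,L])$ for arbitrarily long words $w$ over $D_m$. Fix such a word, of length $p$, so long that
\[\xi-\theta\phi_w([0,L])\subset[0,L].\]
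For $n>p$ let $E_n=\phi_w(\Lambda_{n-p})\subset\Lambda_n$. If $e\in E_n$, then $e+\beta^nL/2\in\phi_w([0,L])$. So \eqref{cover} provides $a(e)\in\Lambda_n$ with
\[\xi-\theta(e+\beta^nL/2)\in a(e)+\beta^n[0,L].\]
The point $s(e)=a(e)+\theta e$ belongs to $\Lambda_n(D)$ and satisfies
\begin{align}\label{position}
q^n(\xi-s(e))\in[\theta L/2,\,L+\theta L/2]\subset I.
\end{align}

We claim that there are $n$, $e\in E_n$ and $s'\in\Lambda_n(D)$ such that $u=q^n(s'-s(e))$ satisfies $0<|u|<\epsilon$. Suppose first that $q$ is not a Pisot number. Then $q\neq m+1$, so (N1) applies. By \eqref{differences} there are $n$ and $e,e'\in E_n$ with $0<\theta q^n|e'-e|<\epsilon$, and we take $s'=a(e)+\theta e'$. Suppose next that $\theta\notin\mathbb Q(q)$. Then $e\mapsto s(e)$ is injective. So \eqref{position} places at least $q^{n-p}$ distinct numbers in an interval of length $L$, and for large $n$ two of them differ by less than $\epsilon$. This proves the claim.

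The functions $g(t)=f(s(e)+\beta^nt)$ and $h(t)=f(s'+\beta^nt)$ belong to $V(f,D)$, and $g(t+u)=h(t)$. By Lemma \ref{translation}, $g$ is smooth on $I$. By \eqref{position}, $f$ is smooth near $\xi$.
\end{proof}

This leads to our main result.

\begin{theorem}\label{main}
\begin{itemize}
\item[(a)] Suppose that $\beta\geq1/\sqrt2$ is not exceptional, and let $D\subset\mathbb R_+$ be any finite set with at least two elements. All games with rewards in $D$ have risk-neutral equivalents if and only if $U$ is a polynomial on
\[\Big[\frac{\min D}{1-\beta},\frac{\max D}{1-\beta}\Big].\]
If it is not, the three-state game $G_D$ has no risk-neutral equivalent.
\item[(b)] Suppose that $1/\beta$ is not a Pisot number. All games with nonnegative integer rewards have risk-neutral equivalents if and only if $U$ is a polynomial.
\item[(c)] For any $\beta\in(0,1)$, all games with nonnegative real rewards have risk-neutral equivalents if and only if $U$ is a polynomial.
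\end{itemize}
\end{theorem}

\begin{proof}
In each part, sufficiency follows from Theorem \ref{reduction}(b).

(a) Suppose that $G_D$ has a risk-neutral equivalent. By Theorem \ref{reduction}, $U$ has finite rank for $D$, and hence for its subset $\{c_0,c_1\}=\{\min D,\max D\}$. So
\[f(t)=U\Big(\frac{c_0}{1-\beta}+(c_1-c_0)t\Big)\]
has finite rank for $(\beta,D_1)$. Using only words of even length, we see that $f$ has finite rank for $(\beta^2,D_1+\beta D_1)$.

We apply Theorem \ref{rigidity} with discount factor $\beta^2$, $m=1$ and $\theta=\beta$. The condition $m\geq q^2-1$ holds. The other hypothesis can fail only if $q^2$ is a Pisot number and $\mathbb Q(q)=\mathbb Q(q^2)$. In that case $q$ is an algebraic integer, and each non-identity embedding of this field in $\mathbb C$ sends $q^2$, and therefore $q$, into the open unit disc. Then $q$ is a Pisot number, so $\beta$ is exceptional by (N3). As this is excluded, $f$ is a polynomial on $[0,1/(1-\beta)]$, which is the assertion.

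(b and c) Take $\theta=1$ in (b), and any positive $\theta\notin\mathbb Q(q)$ in (c). By Theorem \ref{reduction}, $U$ has finite rank for $D_m+\theta D_m$ for every $m$. By Theorem \ref{rigidity} it is a polynomial on arbitrarily long intervals starting at $0$.
\end{proof}

\noindent\textbf{Pisot discount factor:} We turn to the case left out of Theorem \ref{main}(b). Call $U$ \emph{$\beta$-reducible} if all games with nonnegative integer rewards and discount factor $\beta$ have risk-neutral equivalents. By Theorem \ref{reduction}, this means that $U$ has finite rank for $(\beta,D_m)$ for all large $m$.

An interior point of the domain of a function is \emph{singular} if the function is not a polynomial on any neighbourhood of it. A \emph{spline} is a continuous function whose singular points, called its \emph{knots}, have no finite accumulation point. A function on $\mathbb R_+$ is \emph{piecewise smooth} if it is $C^\infty$ outside a set with no finite accumulation point. A \emph{reward chain} is a finite Markov chain $(T_k)$ with rewards $R_k$ in a finite set of nonnegative integers, where the law of $(R_k,T_{k+1})$ given the past depends only on $T_k$. Its \emph{total} is $Z=\sum_k\beta^kR_k$.

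\begin{theorem}\label{pisot}
Suppose that $1/\beta$ is a Pisot number.
\begin{itemize}
\item[(a)] $U$ is $\beta$-reducible if and only if for every $M>0$ there are $a>0$, $b\in\mathbb R$ and a reward chain whose total satisfies
\[\mathbb P(Z\leq t)=\int_0^t(aU(s)+b)\,ds,\qquad0\leq t\leq M.\]
\item[(b)] A piecewise smooth $U$ is $\beta$-reducible if and only if it is a spline with all knots in $\mathbb Q(\beta)$.
\item[(c)] There are $\beta$-reducible utilities which are not splines.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $m\geq q+1$ and $L=m/(1-\beta)$.

(a) We first show that the distribution function $F$ of the total of any reward chain has finite rank for $D_m$. Let $F_i$ be the distribution function when the chain starts at $i$, and put $Z_n=\sum_{k<n}\beta^kR_k$. For $s\in\Lambda_n(D_m)$,
\[F(s+\beta^nt)=\mathbb E\big[F_{T_n}\big(t+q^n(s-Z_n)\big)\big].\]
Here $q^n(s-Z_n)\in\mathcal S_{m'}(q)$ for an $m'$ independent of $n$ and $s$. The function $F_i(\cdot+u)$ is constant on $[0,L]$ when $|u|$ is large. By (N2), only finitely many different functions on $[0,L]$ occur inside the expectation, so $F$ has finite rank. If the condition of (a) holds with $M=L$, then $(F\circ\phi_w)'=\beta^{|w|}(aU+b)\circ\phi_w$ on $[0,L]$. Hence $U$ has finite rank too.

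Conversely, let $U$ be $\beta$-reducible. Take $m\geq M$ and the representation \eqref{realization} for $D_m$. Adding a constant $b'$ to all the $f_i$ adds $(1-\gamma)b'$ to all the $c(i,d)$. Take $b'$ large and put $f_0=1$. We obtain positive functions on $[0,L]$ with
\[U+b'=\sum_{i=1}^r\alpha_if_i,\qquad f_i\circ\phi_d=\sum_{j=0}^rN_d(i,j)f_j\quad(0\leq i\leq r),\]
where all $N_d(i,j)\geq0$.

We now use the intervals of the greedy expansion \cite{Parry}. For $0<\ell\leq m$ and an integer $d$ with $0\leq d<\ell$, put $\ell_d=q\min\{1,\ell-d\}$. Then $[0,\ell)$ is the disjoint union of the intervals $\phi_d([0,\ell_d))$. The numbers obtained from $m$ by repeated operations $\ell\mapsto\ell_d$ lie in $q\mathcal S_m(q)\cap(0,m]$. By (N2) they form, together with $m$, a finite set. For $\ell$ in this set, the measures $\nu_{i,\ell}(dt)=f_i(t)1_{[0,\ell)}(t)\,dt$ satisfy
\[\nu_{i,\ell}=\sum_{0\leq d<\ell}\sum_j\beta N_d(i,j)\,\nu_{j,\ell_d}\circ\phi_d^{-1}.\]
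Let $\bar\nu_{i,\ell}$ be their normalizations. Each $\bar\nu_{i,\ell}$ is then a convex combination of the measures $\bar\nu_{j,\ell_d}\circ\phi_d^{-1}$. Use its weights as the probabilities of earning $d$ and moving from $(i,\ell)$ to $(j,\ell_d)$. This defines a reward chain. When it starts at $(i,\ell)$, iteration shows that $\bar\nu_{i,\ell}$ is the law of $Z_n$ plus a random variable with values in $[0,\beta^nm]$. Letting $n\to\infty$, we see that $\bar\nu_{i,\ell}$ is the law of $Z$. Finally, start the chain at $(i,m)$, $1\leq i\leq r$, with probability proportional to $\alpha_i\nu_{i,m}([0,m))$. Then $Z$ has a density proportional to $U+b'$ on $[0,m)$.

(b) On $[0,L]$, a spline is a polynomial plus a finite linear combination of functions $(t-\kappa)_+^j$, where $\kappa$ is a knot and $j\geq1$. Suppose that $\kappa\in\mathbb Q(q)$, and write $\kappa=P(q)/N$ with $P\in\mathbb Z[x]$ and $N$ a positive integer. For $s\in\Lambda_n(D_m)$,
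\[(s+\beta^nt-\kappa)_+^j=\beta^{nj}(t-\kappa')_+^j,\qquad\kappa'=q^n(\kappa-s).\]
We have $N\kappa'=q^nP(q)-Nq^ns\in\mathcal S_{m'}(q)$ for an $m'$ independent of $n$ and $s$. By (N2), finitely many values of $\kappa'$ lie in $[0,L]$. The other values give polynomials of degree at most $j$ on $[0,L]$. So the spline has finite rank if all its knots lie in $\mathbb Q(q)$.

Conversely, a piecewise smooth $\beta$-reducible $U$ is a spline by Lemma \ref{smooth}. Let $\kappa>0$ be a knot and take $m\geq\kappa$. For large $n$, apply \eqref{greedy} to $\kappa-\beta^n$. This gives $s_n\in\Lambda_n(D_m)$ with
\[\kappa_n:=q^n(\kappa-s_n)\in[1,q+1)\subset(0,L).\]
Each $\kappa_n$ is a knot of an element of $V(U,D_m)$, and hence of an element of a fixed basis. There are finitely many such knots. So $\kappa_n=\kappa_{n'}$ for some $n\neq n'$, and solving for $\kappa$ gives $\kappa\in\mathbb Q(q)$.

(c) Choose an integer $p$ with $\beta^p<1/2$. Consider the reward chain that pays independent fair bits at the stages $0,p,2p,\ldots$ and nothing at the other stages. The distribution function $F$ of its total is continuous and increases only on a Cantor set. By the first paragraph of (a), $U(t)=t+F(t)$ is $\beta$-reducible.
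\end{proof}

In particular, the concave utility $U(t)=t+\min\{t,1\}$ with $D=\{0,1\}$ shows that Theorem \ref{main}(a) fails at both exceptional discount factors.

\medskip
\noindent\textbf{Two discount factors:} The irregular utilities of Theorem \ref{pisot}(c) cannot serve two unrelated discount factors.

\begin{theorem}\label{two}
Let $\beta_1,\beta_2\in(0,1)$ with $\log\beta_1/\log\beta_2$ irrational. Then $U$ is both $\beta_1$-reducible and $\beta_2$-reducible if and only if either $U$ is a polynomial, or $1/\beta_1$ and $1/\beta_2$ are Pisot numbers and $U$ is a spline with all knots in $\mathbb Q(\beta_1)\cap\mathbb Q(\beta_2)$.
\end{theorem}

\begin{proof}
By Theorems \ref{main}(b) and \ref{pisot}(b), it is enough to show that if both $q_i=1/\beta_i$ are Pisot numbers and $U$ is reducible for both discount factors, then $U$ is a spline. Suppose instead that its singular points accumulate at $x_*\geq0$.

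Fix an integer $m\geq\max\{x_*+1,\ q_2+2(q_1+3)\}$ and put $L_i=m/(1-\beta_i)$. Write $\Lambda_n^{(i)}$ for the set $\Lambda_n(D_m)$ formed with $\beta_i$. Let $\mathcal P$ be the space of polynomials of degree less than the rank of $U$ for $(\beta_1,D_m)$. Let $V_i$ be the sum of $\mathcal P$ and the space $V(U,D_m)$ formed with $\beta_i$. It is a finite dimensional space of continuous functions on $[0,L_i]$. By Lemma \ref{smooth}, an element of $V_1$ which is smooth on an open interval agrees there with an element of $\mathcal P$.

For $0<\delta<1$, consider the subspace of elements of $V_1$ which agree with an element of $\mathcal P$ on $(2-\delta,q_1+2+\delta)$. These subspaces are nested, so two of them coincide. Call their common value $\mathcal N$ and the two intervals $I$ and $I'$, so that
\[[2,q_1+2]\subset I\subset\bar I\subset I'\subset(1,q_1+3).\]
Fix a transcendental $\rho\in(1,2)$. Let $\Sigma$ be the set of $u\in[0,q_2]$ for which there are $g\in V_1\setminus\mathcal N$ and $h\in V_2$ with
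\[g(t)=h(u+\rho t),\qquad t\in I.\]
We shall show that $\Sigma$ is finite and yet has at least $M$ elements for every $M$.

\emph{Step 1: $\Sigma$ is finite.} Suppose that it has an accumulation point $u_*$. Apply Lemma \ref{translation} to the space of functions on $I$ spanned by $V_1$ and the functions $t\mapsto h(u_*+\rho t)$, $h\in V_2$. Take $u\in\Sigma\setminus\{u_*\}$ close to $u_*$ and use the translation $(u-u_*)/\rho$. We find that the corresponding $g$ is smooth on $I$. Thus $g\in\mathcal N$, a contradiction.

\emph{Step 2: separated singular points.} Fix an integer $M\geq2$. Divide $[0,L_1)$ into $2^l$ equal half-open cells. Let $\mathcal Z_l$ be the set of $f\in V_1$ whose singular points meet at most $2M$ cells. Each $\mathcal Z_l$ is a finite union of linear subspaces, and $\mathcal Z_{l+1}\subset\mathcal Z_l$. By Hilbert's basis theorem this sequence is constant from some index $l$ on. For that $l$, each element of $\mathcal Z_l$ has at most $2M$ singular points.

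So if $f\in V_1$ has infinitely many singular points, they meet at least $2M+1$ cells. Choose one singular point from each of the second, fourth, \ldots, $2M$-th of these cells. We get $M$ singular points at distance at least $\tau=2^{-l}L_1$ from each other and from $0$. Fix $k\geq1$ with $q_1^k\tau\geq q_1+2$.

For large $n$, apply \eqref{greedy} at level $n-k$ to $\max\{0,x_*-\beta_1^{n-k}\}$, obtaining $s\in\Lambda_{n-k}^{(1)}$. The interval $(s,s+\beta_1^{n-k}L_1)$ contains all positive points near $x_*$ and is contained in $[0,m]$. Hence $U(s+\beta_1^{n-k}\,\cdot)\in V_1$ has infinitely many singular points. It follows that $U$ has singular points $\xi_1,\ldots,\xi_M\in[2\beta_1^n,m]$, depending on $n$, with
\begin{align}\label{separated}
q_1\leq q_1^n|\xi_i-\xi_j|\leq q_1^kL_1,\qquad i\neq j.
\end{align}

\emph{Step 3: $M$ distinct offsets.} Since $\log q_1/\log q_2$ is irrational, there is a sequence of pairs $(n,n')$, both entries tending to infinity, along which $\rho_n=q_2^{n'}/q_1^n$ lies in $(1,2)$ and tends to $\rho$. By \eqref{greedy}, choose $s_i\in\Lambda_n^{(1)}$ and then $s_i'\in\Lambda_{n'}^{(2)}$ with
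\begin{align}\label{offsets}
q_1^n(\xi_i-s_i)\in[2,q_1+2),\qquad u_{i,n}:=q_2^{n'}(s_i-s_i')\in[0,q_2).
\end{align}
Passing to a subsequence, assume that $u_{i,n}\to u_i$ for each $i$. For $i\neq j$,
\[u_{i,n}-u_{j,n}=\rho_n\zeta-\zeta',\qquad\zeta=q_1^n(s_i-s_j),\quad\zeta'=q_2^{n'}(s_i'-s_j').\]
By \eqref{separated} and \eqref{offsets}, $\zeta$ is nonzero and bounded, and then $\zeta'$ is bounded as well. By \eqref{differences} and (N2), both are constant along a further subsequence. They are algebraic and $\rho$ is not, so $u_i-u_j=\rho\zeta-\zeta'\neq0$.

\emph{Step 4: each $u_i$ lies in $\Sigma$.} We have
\[U(s_i+\beta_1^nt)=U\big(s_i'+\beta_2^{n'}(u_{i,n}+\rho_nt)\big),\qquad t\in I',\]
and $u_{i,n}+\rho_nI'\subset[0,L_2]$ by the choice of $m$. The left side is an element of $V_1$ with a singular point in $I$, by \eqref{offsets}. Write it as an element of $\mathcal N$ plus a positive multiple of a unit vector $g_n$ in a fixed complement of $\mathcal N$. On $I'$ the first summand agrees with an element of $\mathcal P$. Since $\mathcal P\subset V_2$ is invariant under affine changes of variable, there is $h_n\in V_2$ with $g_n(t)=h_n(u_{i,n}+\rho_nt)$ on $I'$.

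Along a subsequence, $g_n$ converges uniformly to some $g\in V_1\setminus\mathcal N$. Because $\bar I\subset I'$, for large $n$ we have, uniformly in $t\in I$,
\[h_n(u_i+\rho t)=g_n\Big(\frac{u_i-u_{i,n}+\rho t}{\rho_n}\Big)\longrightarrow g(t).\]
The functions $t\mapsto h(u_i+\rho t)$ on $I$, with $h\in V_2$, form a finite dimensional space, which is closed under uniform limits. Thus $u_i\in\Sigma$. Since $M$ was arbitrary, this contradicts Step 1.
\end{proof}

We close with two consequences and a note on the scope of the results.

\begin{remark}
(1) A finite risk-neutral discounted game of this kind has optimal policies which are stationary functions of the observable state and the conditional law of the hidden state; see \cite[Section 1.3]{Ziliotto}. So for a polynomial utility of degree $k$, Theorem \ref{reduction}(b) gives stationary optimal policies on the product of $X$ and a simplex of dimension at most $2k|Y|-1$. For finite games with such a utility, this space can replace the infinite dimensional state space of \cite{BS}.

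(2) For the exponential utility $U(t)=e^{\theta t}/\theta$, $\theta\neq0$, the game $G_D$ has no risk-neutral equivalent, whatever $\beta$ and $D$ are. Indeed, $V(U,D)$ contains the functions $e^{\theta\beta^nt}$, $n\geq0$, and these are linearly independent on the infinite compact set $K(D)$.

(3) Our results concern all games with prescribed rewards, or equivalently the games $G_D$. A particular game, such as one with constant rewards, can have a risk-neutral equivalent for every $U$. Also, some lower bound on $\beta$ is needed in Theorem \ref{main}(a), even for non-Pisot $1/\beta$. Suppose that $\beta+\beta^2\leq1$, and put $\kappa_0=\beta/(1-\beta^2)$ and $\kappa_1=1/(1-\beta^2)$. The span of $1$, $t$, $(t-\kappa_0)_+$ and $(t-\kappa_1)_+$ on $[0,1/(1-\beta)]$ is invariant under composition with $\phi_0$ and $\phi_1$. So $t+(t-\kappa_0)_+$ has finite rank for $D=\{0,1\}$. We do not know whether Theorem \ref{main}(a) extends to all $\beta$ between $(\sqrt5-1)/2$ and $1/\sqrt2$ for which $1/\beta$ is not a Pisot number.
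\end{remark}

\end{document}
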